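# The Price of Informative Sampling in Mixed Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix completion for survey data is usually weighted by inverse inclusion probabilities, because the choice of the sample may depend on the answers. We ask how much such an informative design costs the best estimator, and which weights reduce the cost. Suppose that $n$ of $N$ subjects are sampled, and that their answers to $L$ questions follow mixed exponential families with a low-rank parameter matrix. Let $\lambda$ bound the Kullback–Leibler divergence per subject between the sample and population distributions; $\lambda=\log(eN/n)$ covers every design. We prove that the design adds $\lambda/L$ to the minimax rate. When this term is small but dominant, the minimax Kullback–Leibler risk is asymptotic to $\lambda/L$, with constant one. A convex estimator attains this risk without the inclusion probabilities, and the risk does not fall if they are known, or even all equal. The response probabilities do matter: for Gaussian answers, knowing them only up to a factor $e^{\pm\gamma}$ multiplies the asymptotic risk by exactly $\cosh^2\gamma$.

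## 1 Introduction

A survey data matrix is filtered twice. The design selects its rows, and nonresponse removes some of their entries. If the design is informative, the sampled answers no longer follow the population model, and their errors may be neither centered nor independent. Mao, Wang and Yang (2019) and Mao, Wang, Wang and Yang (2024) therefore weight each observed entry twice, by its inverse inclusion probability and by its inverse response probability. For mixed-type answers and bounded weights, the latter paper states an error bound of order $r\log(n+L)/\min(n,L)$ at rank $r$. This leaves open whether the design causes an unavoidable error, and what each weight contributes.

Other theory for matrix completion treats the rows as given. Lafond (2015), Alaya and Klopp (2019) and Robin et al. (2020) obtained optimal or nearly optimal rates for exponential families and mixed data. Liu and Weng (2024) removed the logarithmic factor for several nuclear norm estimators. Chen et al. (2026) modeled an informative missingness pattern, with noise independent of that pattern.

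Selection on the noise has been studied elsewhere. Pfeffermann, Krieger and Rinott (1998) described an informative design through its sample distribution, and Eideh and Nathan (2006) compared that distribution with the population one by Kullback–Leibler divergence. Ma et al. (2024) derived minimax rates for a mean under nonignorable missingness. The closest idea to ours is due to Russo and Zou (2020). They bounded the squared error of a selected statistic by its noise level plus a multiple of a mutual information, and noted that subsampling contracts this information. Their lower bounds concern the selected statistic itself, whereas ours apply to every estimator.

This paper determines the minimax cost of an informative design for recovering the parameters of the sampled subjects. Theorem 1 is a nonasymptotic upper bound that holds for every design. Theorem 2 gives lower bounds, one of them for equal-probability cluster sampling. Together they give the minimax rate for all sample sizes, and exact constants when the design term dominates. To our knowledge, no earlier result on matrix completion gives a lower bound for this cost or identifies its constant.

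Notation. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the entrywise norms. Let $[\![n]\!]=\{1,\dots,n\}$ and $m=n+L$. KL and TV denote Kullback–Leibler divergence and total variation distance. Constants $C,C_1,C_2$, and those in $O(\cdot)$, depend only on the quantities $\beta,\epsilon_0,L_\beta,U_\beta$ of Section 3.

## 2 Methodology

### 2.1 Problem Formulation

The population has $N$ subjects with fixed covariates $\mathbf X_p\in\mathbb R^{N\times D}$, where $D=0$ is allowed. The answers $\mathbf Y_p=(y_{ij})\in\mathbb R^{N\times L}$ are independent, with densities
$$f_j(y\mid z^*_{ij})=h_j(y)\exp\{yz^*_{ij}-g_j(z^*_{ij})\}.$$
The family may vary with the question $j$. Write $\mathbf Z_p^*=(z^*_{ij})$.

Let $F$ collect the frame variables, such as stratum and cluster labels, and let $A\subset[\![N]\!]$ be a sample of size $n$. A *design* is any conditional law of $(F,A)$ given $\mathbf Y_p$. It may depend on the unknown parameters, since frame variables can reflect the traits that drive answers and response behavior. The inclusion probabilities are $\pi_i=\mathbb P(i\in A\mid\mathbf Y_p,F)$.

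A sampled answer $y_{ij}$ is observed if $R_{ij}=1$. The $R_{ij}$ are independent Bernoulli variables with fixed means $p_{ij}$, and they are independent of $(\mathbf Y_p,F,A)$. We write $\mathbf X,\mathbf Y,\mathbf R,\mathbf Z^*$ for the submatrices with rows in $A$. As in Mao et al. (2024), the target is $\mathbf Z^*$.

The divergence of $f_j(\cdot\mid z)$ from $f_j(\cdot\mid z')$, and the resulting loss, are
$$d_j(z,z')=g_j(z')-g_j(z)-g_j'(z)(z'-z),\qquad \mathcal L(\widehat{\mathbf Z})=\frac1{nL}\sum_{i\in A}\sum_{j=1}^L d_j(\widehat z_{ij},z^*_{ij}).$$
With $\mathbf Y_a$ denoting the rows of $\mathbf Y_p$ in a fixed set $a$, the *informativeness* of the design is
$$\mathcal I=\frac1n\sum_a\mathbb P(A=a)\,\mathrm{KL}\{\mathrm{law}(\mathbf Y_a\mid A=a)\,\|\,\mathrm{law}(\mathbf Y_a)\}.$$
It is zero for a noninformative design, however unequal the $\pi_i$ are.

**Proposition 1.** *(a) Suppose that, given $(\mathbf Y_p,F)$, the design is a mixture of simple random samples from sets of at least $n_0\ge n$ subjects. Then $\mathcal I\le\log(eN/n_0)$. In particular, every design has $\mathcal I\le\log(eN/n)$.*

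*(b) Under stratified simple random sampling, with strata and allocation determined by $(\mathbf Y_p,F)$, we have $\mathcal I\le1+n^{-1}\mathbb E\sum_{i\in A}\log(N\pi_i/n)$.*

*Proof.* Let $\varpi(a)=\mathbb P(A=a\mid\mathbf Y_p,F)$. By data processing, $n\mathcal I$ is at most the mutual information between $A$ and $(\mathbf Y_p,F)$. Hence
$$n\mathcal I\le\log\binom Nn+\mathbb E\log\varpi(A)\le n\log(eN/n)+\mathbb E\log\varpi(A).$$
Since $\binom uv\ge(u/v)^v$, we have $\varpi(a)\le(n/n_0)^n$ in (a) and $\varpi(a)\le\prod_{i\in a}\pi_i$ in (b). ∎

### 2.2 Estimation Procedure

In the first stage, we choose working response probabilities $\widehat p_{ij}>0$. They may be any functions of $(A,\mathbf R)$ and of fixed quantities such as the covariates. In the second stage, we solve the convex program
$$\widehat{\mathbf Z}\in\operatorname*{arg\,min}_{\|\mathbf Z\|_\infty\le\beta}\ \sum_{i\in A}\sum_{j=1}^L\frac{R_{ij}}{\widehat p_{ij}}\{g_j(z_{ij})-y_{ij}z_{ij}\}+\tau\|[\mathbf X,\mathbf Z]\|_*. \tag{1}$$
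Up to scaling, this is the estimator of Mao et al. (2024) with the factor $1/\pi_i$ deleted and an entrywise constraint added.

The accuracy of the first stage is described by the event
$$\mathcal E_\gamma=\Big\{\max_{i\in A,\,j\in[\![L]\!]}|\log(p_{ij}/\widehat p_{ij})|\le\gamma\Big\}.$$
Under a logistic response model, $\mathcal E_\gamma$ holds if every fitted linear predictor is within $\gamma$ of the true one.

## 3 Theoretical Guarantee

We make the following assumptions. None of them restricts the design.

**Assumption 1.** $\|\mathbf Z_p^*\|_\infty\le\beta$ and $\operatorname{rank}[\mathbf X_p,\mathbf Z^*_p]\le r$, where $\beta>0$ and $r\ge1$.

**Assumption 2.** For some $\epsilon_0>0$, every $g_j$ satisfies $0<L_\beta\le g_j''\le U_\beta$ on $[-\beta-\epsilon_0,\beta+\epsilon_0]$.

**Assumption 3.** $p_{ij}\ge p_{\min}>0$ for all $i,j$.

Assumption 2 covers any mixture of Bernoulli, Poisson and Gaussian questions. It places $\mathcal L(\widehat{\mathbf Z})$ between $L_\beta/2$ and $U_\beta/2$ times $\|\widehat{\mathbf Z}-\mathbf Z^*\|_F^2/(nL)$, so all rates below also hold for squared error.

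**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $\gamma\ge0$ and $B\ge2$. Put $\kappa=\cosh\gamma$ if all questions are Gaussian, and $\kappa=e^\gamma$ otherwise. For every design and every $\tau\ge C_1\kappa B\sqrt{m/p_{\min}}$,*
$$\Big[\mathbb E\{\mathcal L(\widehat{\mathbf Z})1_{\mathcal E_\gamma}\}\Big]^{1/2}\le\kappa\left\{\sqrt{(1+e^{-B})\frac{\mathcal I}{L}}+C_2\,\tau\sqrt{\frac r{nL}}\right\}.$$

*Proof.* Condition on $A=a$ and list the $nL$ cells $c=(i,j)$ in a fixed order. Let $P_c$ be the model law of $y_c$, and let $Q_c$ be its conditional law given $A=a$ and the earlier answers. Set $\ell_c=dQ_c/dP_c$ and $k_c=\mathrm{KL}(Q_c\|P_c)$. Further conditioning on $\mathbf R$ does not change these objects. Put
$$w_c=R_c/p_c,\qquad s_c=p_c/(\kappa\widehat p_c).$$
By the chain rule and the independence of $\mathbf R$, averaging over $a$ gives
$$\mathbb E\sum_cw_ck_c=n\mathcal I. \tag{2}$$
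On $\mathcal E_\gamma$, we have $|s_c-1|\le\tanh\gamma$ in the Gaussian case and $\kappa^{-2}\le s_c\le1$ otherwise. In Steps 1 and 2 we fix $\mathbf R$ in $\mathcal E_\gamma$, a cell and its past, and we drop the indices.

*Step 1: an inequality for one cell.* Let $z$ be the true parameter and $G=y-g'(z)$. For $t\in T=[-\beta-z,\beta-z]$, define
$$\chi(t)=\kappa^{-2}d(z+t,z)-st\{g'(z+t)-g'(z)\}.$$
Since $\log\mathbb E_Pe^{stG}=g(z+st)-g(z)-stg'(z)$, we have
$$\chi(t)+\log\mathbb E_Pe^{stG}=d(z+t,z+st)-(1-\kappa^{-2})\,d(z+t,z)\le0. \tag{3}$$
For the inequality in the Gaussian case, note that $d(z+t,z+st)=(1-s)^2d(z+t,z)$ and $\tanh^2\gamma=1-\kappa^{-2}$. In the general case, convexity of $d$ in its second argument gives $d(z+t,z+st)\le(1-s)d(z+t,z)$. By (3) and Jensen's inequality, $\chi\le0$.

*Step 2: truncation.* The law $Q$ may have heavy tails, and we must remove them without losing the leading constant. Let
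$$\Lambda=\max_{t\in T}stG\ge0,\qquad\Omega=\{\log\ell>\Lambda+B\},\qquad\widetilde G=G1_{\Omega^c}.$$
Then $stG\le st\widetilde G+\Lambda1_\Omega$ for $t\in T$. Also,
$$k=\mathbb E_P(\ell\log\ell-\ell+1)\ge(B-1)Q(\Omega)\ge Q(\Omega).$$
For $\phi=\chi(t)+st\widetilde G+\Lambda1_\Omega$, inequality (3) and $\chi\le0$ give
$$\mathbb E_Pe^\phi\le1+\mathbb E_P(e^\Lambda1_\Omega)\le1+e^{-B}Q(\Omega).$$
The variational inequality $\mathbb E_Q\phi\le k+\log\mathbb E_Pe^\phi$ now yields
$$\chi(t)+st\,\mathbb E_Q\widetilde G+\mathbb E_Q(\Lambda1_\Omega)\le(1+e^{-B})k\qquad\text{for all }t\in T. \tag{4}$$
Moreover,
$$\mathbb E_Qe^{\epsilon_0|\widetilde G|}\le1+e^B\,\mathbb E_Pe^{\Lambda+\epsilon_0|G|}\le Ce^B.$$
Indeed, if $t_\pm$ are the endpoints of $T$, the last integrand is at most $e^{(st_++\epsilon_0)G}+e^{(st_--\epsilon_0)G}$. Its mean is bounded by Assumption 2 when $s\le1$, and directly in the Gaussian case, where $s\le2$. Hence, under $Q$, the variable $|\widetilde G|$ is stochastically dominated by $CB\,\Gamma$, where $\Gamma$ is integer-valued with
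$$\mathbb P(\Gamma\ge l)=e^{1-l},\qquad l=1,2,\dots. \tag{5}$$

*Step 3: the basic inequality.* Let $\boldsymbol\Delta=\widehat{\mathbf Z}-\mathbf Z^*$. Mirsky's inequality for singular values states that $\|\mathbf M+\mathbf M'\|_*\ge\sum_l|\sigma_l(\mathbf M)-\sigma_l(\mathbf M')|$. With $\mathbf M=[\mathbf X,\mathbf Z^*]$ and $\mathbf M'=[\mathbf 0,\boldsymbol\Delta]$, it gives
$$\|[\mathbf X,\mathbf Z^*]\|_*-\|[\mathbf X,\widehat{\mathbf Z}]\|_*\le2\sqrt r\|\boldsymbol\Delta\|_F-\|\boldsymbol\Delta\|_*.$$
The first-order condition for (1), divided by $\kappa$, therefore implies
$$\sum_cw_cs_c\Delta_c\{g_c'(\widehat z_c)-y_c\}\le\frac\tau\kappa\big(2\sqrt r\|\boldsymbol\Delta\|_F-\|\boldsymbol\Delta\|_*\big).$$
The summand equals $w_c\{\kappa^{-2}d_c(\widehat z_c,z_c^*)-\chi_c(\Delta_c)-s_c\Delta_cG_c\}$. Applying (4) at $t=\Delta_c$, we obtain on $\mathcal E_\gamma$
$$\kappa^{-2}nL\,\mathcal L(\widehat{\mathbf Z})\le(1+e^{-B})\sum_cw_ck_c+\frac{2\tau\sqrt r}\kappa\|\boldsymbol\Delta\|_F+S_1+S_2+S_3. \tag{6}$$
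Here, with suprema over matrices $\mathbf t\in\prod_cT_c$,
$$\begin{aligned}
S_1&=\sum_cw_c\{\Lambda_c1_{\Omega_c}-\mathbb E_{Q_c}(\Lambda_c1_{\Omega_c})\},\\
S_2&=\sup_{\mathbf t}\Big\{\sum_cw_cs_c(\widetilde G_c-\mathbb E_{Q_c}\widetilde G_c)t_c-\frac\tau{2\kappa}\|\mathbf t\|_*\Big\},\\
S_3&=\sup_{\mathbf t}\Big\{\kappa^{-2}\sum_c(1-w_c)\,d_c(z_c^*+t_c,z^*_c)-\frac\tau{2\kappa}\|\mathbf t\|_*\Big\}.
\end{aligned}$$

*Step 4: expectations.* The event $\mathcal E_\gamma$ is determined by $(A,\mathbf R)$, and $\mathbb E(S_1\mid A,\mathbf R)=0$.

The other two terms are handled by Lemmas S1 and S2, proved at the end of the paper. For $S_2$, apply Lemma S1 conditionally on $(A,\mathbf R)$, with $V_c=CBw_c\Gamma_c$. For $S_3\ge0$, the function $t\mapsto d_c(z_c^*+t,z_c^*)$ is $2\beta U_\beta$-Lipschitz, so Lemma S1 applies conditionally on $A$, with $V_c$ distributed as $Cw_c\Gamma_c$. If $C_1$ is large enough, Lemma S2 then gives
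$$\mathbb E\{(S_2+S_3)1_{\mathcal E_\gamma}\}\le CBm/p_{\min}\le C\tau^2.$$

Put $x^2=\kappa^{-2}nL\,\mathbb E\{\mathcal L(\widehat{\mathbf Z})1_{\mathcal E_\gamma}\}$. By (2), (6) and $\|\boldsymbol\Delta\|_F^2\le2nL\,\mathcal L(\widehat{\mathbf Z})/L_\beta$,
$$x^2\le(1+e^{-B})n\mathcal I+C\tau\sqrt r\,x+C\tau^2.$$
Thus $x\le\{(1+e^{-B})n\mathcal I\}^{1/2}+C_2\tau\sqrt r$. ∎

Outside $\mathcal E_\gamma$, the loss is at most $2U_\beta\beta^2$. The choice of $\tau$ uses neither the rank nor the design. The design term contains no factor $1/p_{\min}$: by (2), response weighting passes on each cell's share of the information with mean weight one.

We turn to lower bounds. Take $D=0$, and fix known numbers $q_{ij}$ with $[q_{ij}e^{-\gamma},q_{ij}e^\gamma]\subset[p_{\min},1]$. Define
$$\mathfrak R(\lambda,\gamma)=\inf_{\widehat{\mathbf Z}}\ \sup\ \mathbb E\mathcal L(\widehat{\mathbf Z}).$$
The infimum is over all estimators based on $A$, $\mathbf R$, the observed answers and all of $\pi_1,\dots,\pi_N$. The supremum is over $\mathbf Z_p^*$ satisfying Assumption 1, response probabilities with $|\log(p_{ij}/q_{ij})|\le\gamma$, and designs with $\mathcal I\le\lambda$. Let $\mathfrak R^{\rm eq}(\lambda)$ be the same quantity for $\gamma=0$, restricted to designs with $\pi_i\equiv n/N$.

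**Theorem 2.** *Suppose Assumption 2 holds. For each $\epsilon\in(0,1)$ there is $C_\epsilon$, depending only on $\epsilon,\beta,\epsilon_0,L_\beta,U_\beta$, with the following property. If $C_\epsilon\le\lambda\le\log(eN/n)$ and $\lambda\cosh^2\gamma\le L/C_\epsilon$, then*
$$\text{(a)}\ \ \mathfrak R(\lambda,\gamma)\ge(1-\epsilon)\frac{\lambda\cosh^2\gamma}L,\qquad\qquad\text{(b)}\ \ \mathfrak R^{\rm eq}(\lambda)\ge(1-\epsilon)\frac\lambda L.$$
*Both bounds hold at rank one. Bound (b) holds for two-stage cluster designs, even if no answer is missing.*

*Proof.* It suffices to take $\epsilon<1/10$ and obtain the factor $1-9\epsilon$. Let $n_0=\lceil Ne^{1-\lambda}\rceil$, so that $n\le n_0\le2Ne^{1-\lambda}$. Our designs will satisfy Proposition 1(a) with this $n_0$, and hence $\mathcal I\le\lambda$.

For $\delta>0$, put $J_j=\{g_j(\delta)+g_j(-\delta)\}/2-g_j(0)$. Every estimate $\widehat z$ satisfies
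$$d_j(\widehat z,\delta)+d_j(\widehat z,-\delta)=2J_j+2d_j(\widehat z,0)\ge2J_j. \tag{7}$$
In each part we fix $\delta$ by prescribing $\sum_jJ_j$. Since $J_j\asymp\delta^2$, taking $C_\epsilon$ large makes $\delta$ and $1/\lambda$ as small as needed.

*(a) The prior.* Choose $\delta$ so that $\sum_jJ_j=(1-2\epsilon)\lambda\cosh^2\gamma$. Let $z^*_{ij}=u_i\delta$, with independent uniform signs $u_i$. Put $\alpha_\pm=e^{\pm\gamma}/(2\cosh\gamma)$. Independently for each cell, let $\alpha_{ij}=\alpha_+$ with probability $\alpha_-$, and $\alpha_{ij}=\alpha_-$ otherwise. Set $p_{ij}=2q_{ij}\alpha_{ij}\cosh\gamma$, which equals $q_{ij}e^{\pm\gamma}$. Then
$$\mathbb E\alpha_{ij}^2=\tfrac12\mathbb E\alpha_{ij}=\frac1{4\cosh^2\gamma}. \tag{8}$$

Fix a subject and drop its index. Let $P$ be the joint law of $(u,\boldsymbol\alpha,\boldsymbol y)$. Let $Q$ keep the law of $(u,\boldsymbol\alpha)$, but draw the $y_j$ independently from
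$$(1-\alpha_j)f_j(\cdot\mid u\delta)+\alpha_jf_j(\cdot\mid-u\delta).$$
By (8), $\mathbb E(p_j\alpha_j)=\mathbb Ep_j/2$. Under $Q$, given $u$, the subdensity of an observed answer is therefore
$$\tfrac12(\mathbb Ep_j)\{f_j(y\mid\delta)+f_j(y\mid-\delta)\}.$$
The cells are independent given $u$, so under $Q$ the subject's observed data are independent of $u$.

In the notation of Lemma S3, $\ell=dQ/dP=\prod_j(1+\alpha_j\omega_j)$. By that lemma and (8), under $Q$ and given $u$, the variable $\log\ell$ has mean at most $\{1+O(\delta)\}(1-2\epsilon)\lambda$ and variance $O(\lambda)$. With $M=e^{(1-\epsilon)\lambda}$, Chebyshev's inequality gives $Q(\ell>M)\le\epsilon$.

*The design.* Independently place each subject in a special stratum with probability $\min(1,\ell/M)$, and let $F$ record the labels. The measure $\min(\ell,M)P$ lies below $Q$ and has mass at least $1-\epsilon$. Thus the law of a subject in the stratum is within total variation $\epsilon$ of $Q$. The stratum size is binomial with mean at least $N/(2M)\ge n_0e^{\epsilon\lambda-1}/4$, so it is at least $n_0$ with probability at least $1-\epsilon$.

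If the stratum has at least $n_0$ subjects, then with probability $1-\epsilon$ draw a simple random sample from it. In all other cases, draw one from the whole population. Every $\pi_i$ is a function of $F$ and is at least $\epsilon n/N$.

*The risk.* Reveal $F$ to the estimator. Given $F$, the subjects are independent of each other and of $A$. For a sampled subject in the stratum, every guess of $u_i$ therefore errs with probability at least $1/2-\epsilon$. Equivalently, the two subdensities of the data on $\{u_i=\pm1\}$ overlap in mass at least $1/2-\epsilon$. By (7), the expected loss summed over that row is at least $(1-2\epsilon)\sum_jJ_j$. The Bayes risk is thus at least $(1-\epsilon)^2(1-2\epsilon)^2\lambda\cosh^2\gamma/L$.

*(b) The prior.* Choose $\delta$ so that $\epsilon\sum_jJ_j=(1-4\epsilon)\lambda$. Let $\theta$ be uniform on $\{\pm1\}^L$, and let every row of $\mathbf Z_p^*$ equal $\delta\theta$. Write $P_\theta$ for the density of a row $\boldsymbol y$. Given $\boldsymbol y$, draw independent bits $b_j$ with
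$$\mathbb P(b_j=1\mid\boldsymbol y)=\frac{2\epsilon f_j(y_j\mid-\theta_j\delta)}{f_j(y_j\mid\delta)+f_j(y_j\mid-\delta)}=\epsilon\Big(1+\frac{\omega_j}{2+\omega_j}\Big).$$
The subdensity of $y_j$ on $\{b_j=1\}$ does not depend on $\theta_j$. Hence the law $\mu$ of $b=(b_j)$ is free of $\theta$. Moreover, the density $Q_{\theta,b}$ of $\boldsymbol y$ given $b$ satisfies
$$Q_{\theta,b}=Q_{\theta^b,b}, \tag{9}$$
where $\theta^b$ reverses the signs at which $b_j=1$.

Let $x_j=\mathbb P(b_j\mid y_j)/\mu(b_j)-1$, so that $\iota=\log(Q_{\theta,b}/P_\theta)=\sum_j\log(1+x_j)$. For $\omega\ge-1$, the ratio $\omega/(2+\omega)$ has absolute value at most $|\omega|$ and differs from $\omega/2$ by at most $\omega^2/2$. Lemma S3 therefore gives $\mu(b_j=1)=\epsilon\{1+O(\delta^2)\}$ and, under $P_\theta\otimes\mu$,
$$\mathbb Ex_j^2=\frac{\operatorname{Var}\{\mathbb P(b_j=1\mid y_j)\}}{\mu(b_j=1)\mu(b_j=0)}=\frac{2\epsilon J_j}{1-\epsilon}\{1+O(\delta)\},\qquad\mathbb E|x_j|^3=O(\epsilon\delta^3).$$
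By the same lemma, under the joint law of $(\boldsymbol y,b)$, the variable $\iota$ has mean at most $(1-3\epsilon)\lambda$ and variance $O(\lambda)$.

Next we use the soft covering argument of Hayashi (2006) and Cuff (2013). Draw $b^1,\dots,b^K$ independently from $\mu$, where $K=\lceil e^{(1-\epsilon)\lambda}\rceil$, and put $\bar P_\theta=K^{-1}\sum_kQ_{\theta,b^k}$. For fixed $\boldsymbol y$, the ratio $\bar P_\theta/P_\theta$ is an average of $K$ independent copies of $e^\iota$, each with mean one. Split each copy according to whether $\iota>t=(1-2\epsilon)\lambda$. Bounding the upper part by its mean and the lower part by its variance gives
$$\mathbb E\,\mathrm{TV}(P_\theta,\bar P_\theta)\le\mathbb P(\iota>t)+\tfrac12\sqrt{e^t/K}\le\epsilon. \tag{10}$$

An approximate mixture is not enough, because $n$ may be arbitrarily large. We therefore trim its components symmetrically. With $\theta'=\theta^{b^k}$, define
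$$\nu_{\theta,k}=\frac1KQ_{\theta,b^k}\min\Big\{1,\frac{P_\theta}{\bar P_\theta},\frac{P_{\theta'}}{\bar P_{\theta'}}\Big\}.$$
Then $\sum_k\nu_{\theta,k}\le P_\theta$, and $\nu_{\theta,k}=\nu_{\theta',k}$ by (9). The total mass removed is at most
$$\frac1K\sum_k\int Q_{\theta,b^k}\big\{(1-P_\theta/\bar P_\theta)_++(1-P_{\theta'}/\bar P_{\theta'})_+\big\}.$$
The first term contributes $\mathrm{TV}(P_\theta,\bar P_\theta)$. By (9), the second has the same average over $\theta$. So (10) shows that the mean mass removed is at most $2\epsilon$.

*The design.* Put subjects $1,\dots,n_0$ in cluster $0$. Independently assign each other subject to cluster $k\ge1$ with probability $\nu_{\theta,k}(\boldsymbol y_i)/P_\theta(\boldsymbol y_i)$, and to cluster $0$ otherwise. Merge every cluster with fewer than $n_0$ subjects into cluster $0$. Draw one cluster with probability proportional to its size, and take a simple random sample of size $n$ from it. Then $\pi_i=n/N$ exactly.

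*The risk.* Cluster $k\ge1$ is drawn with probability between $\int\nu_{\theta,k}-2n_0/N$ and $1/K$. On that event, the subprobability law of the data depends on $\theta$ only through $\nu_{\theta,k}$. It is therefore identical under $\theta$ and $\theta'$. Pairing these two values and using (7), the conditional Bayes risk is at least $W_k/L$, where $W_k=\sum_jb^k_jJ_j$.

Averaging over $\theta$ and $b^1,\dots,b^K$, some cluster $k\ge1$ is drawn with probability at least $1-2\epsilon-2Kn_0/N\ge1-3\epsilon$. Each $W_k$ has mean $(1-4\epsilon)\lambda\{1+O(\delta^2)\}$ and variance $O(\delta^2\lambda)$. Since each such cluster is drawn with probability at most $1/K$, the chance of drawing one with $W_k<(1-5\epsilon)\lambda$ is at most $\epsilon$. The Bayes risk is thus at least $(1-4\epsilon)(1-5\epsilon)\lambda/L$. ∎

Part (b) shows that no condition on the inclusion probabilities alone can make the design term disappear. The two theorems combine as follows.

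**Corollary 1.** *Fix $\gamma$ and the constants in Assumption 2, and let $0\le\lambda\le\log(eN/n)$.*

*(i) If $q_{ij}\equiv q$ and $r\le\min(n,L)$, then, with constants that may also depend on $\gamma$,*
$$\mathfrak R(\lambda,\gamma)\asymp\min\Big\{1,\ \frac{r(n+L)}{nLq}+\frac\lambda L\Big\}.$$

*(ii) Let the $q_{ij}$ be arbitrary. If $r(n+L)/(np_{\min})=o(\lambda)$ and $\lambda=o(L)$, then*
$$\mathfrak R(\lambda,0)\sim\mathfrak R^{\rm eq}(\lambda)\sim\frac\lambda L.$$
*For Gaussian questions, $\mathfrak R(\lambda,\gamma)\sim\lambda\cosh^2\gamma/L$. For general families, all limit points of $L\,\mathfrak R(\lambda,\gamma)/\lambda$ lie in $[\cosh^2\gamma,\,e^{2\gamma}]$.*

*The estimator (1) with $\widehat p_{ij}=q_{ij}$ attains all the upper bounds.*

*Proof.* For the upper bounds, use Theorem 1 with the smallest permitted $\tau$, together with the boundedness of the loss. Take $B=2$ in (i), and let $B\to\infty$ slowly in (ii). The lower bounds in (ii) are Theorem 2, since $\lambda\to\infty$.

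The rank term in (i) follows from the usual Assouad argument, with the fixed sample $A=[\![n]\!]$. Suppose $n\ge L$; otherwise transpose. Form $r$ groups of $\lfloor L/r\rfloor$ columns, give each row a free value $\pm\delta$ on each group, and set the other entries to zero. Changing one sign changes the data by divergence at most $2U_\beta q\delta^2L/r$. Assouad's lemma and (7) give a risk of order $\delta^2\asymp\min\{1,r/(qL)\}$.

For the design term, apply Theorem 2(b) with $\epsilon=1/2$ at $\lambda'=\min(\lambda,L/C_{1/2})$, provided $\lambda'\ge C_{1/2}$. Otherwise $\min(1,\lambda/L)=O(1/L)$, which the rank term already covers. ∎

For example, let $n\ge L$, fix $r$ and $p_{\min}$, and suppose $1\ll\log(N/n)\ll L$. With known response probabilities, the minimax risk over all designs is asymptotic to $\log(N/n)/L$. If the questions are Gaussian and we know only that $p_{ij}\ge p_{\min}$, then $e^{2\gamma}=1/p_{\min}$, and the risk is multiplied by
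$$\frac{(1+p_{\min})^2}{4p_{\min}}.$$
This is the Kantorovich constant, which also bounds the variance inflation caused by incorrect least squares weights (Tukey, 1948). Here it measures a loss that no estimator can avoid.

**Remark 1.** The constant $\cosh^2\gamma$ does not extend to all families. For Bernoulli questions, modify the proof of Theorem 2(a) as follows. Use $z^*_{ij}=u_i\beta$ on $L'$ questions and zero elsewhere. Let $Q$ reverse the sign exactly in the cells with $\alpha_{ij}=\alpha_+$, where $\gamma>0$. Observed answers are again reversed with probability $1/2$. Now $J_j=\log\cosh(\beta/2)$ on these questions, and $\log\ell$ has mean $L'\alpha_-\beta\tanh(\beta/2)$ and variance $O(L')$. Choose $L'$ to make this mean $(1-2\epsilon)\lambda+O(1)$. In the regime of Corollary 1(ii), the same proof gives
$$\liminf\frac{L\,\mathfrak R(\lambda,\gamma)}\lambda\ge(1+e^{2\gamma})\frac{\log\cosh(\beta/2)}{\beta\tanh(\beta/2)}.$$
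As $\beta\to\infty$, the right side tends to $(1+e^{2\gamma})/2>\cosh^2\gamma$. Thus the general constant $e^{2\gamma}$ is within a factor of two of the best constant valid for all families.

## 4 Synthetic Example

The designs in Theorem 2 depend on the unknown parameters. The following calculation shows that a simple, publicly known rule can also impose the price $\lambda/L$.

Let $y_{ij}\sim N(u_i\delta,1)$, with independent uniform signs $u_i$ and $L\delta^2/2=(1-\epsilon)\lambda$, in the regime of Corollary 1(ii). Form a stratum from the subjects whose total score is near zero, namely $|\sum_jy_{ij}|\le\epsilon/\delta$. Its expected share of the population is of order $\epsilon\lambda^{-1/2}e^{-(1-\epsilon)\lambda}$, so it has at least $n_0$ subjects with probability tending to one. Sample from it as in Theorem 2(a), so that $\mathcal I\le\lambda$.

Selection based on the data does not change a posterior distribution (see Dawid, 1994). For a subject in the stratum, the posterior odds of $u_i=1$ are $\exp(2\delta\sum_jy_{ij})\in[e^{-2\epsilon},e^{2\epsilon}]$, even given all of $\mathbf Y_p$. By (7), every estimator has Bayes risk at least $\{1-O(\epsilon)-o(1)\}\lambda/L$. The design has selected subjects whose answers say almost nothing about their parameters, and reweighting cannot restore that information.

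## 5 Real Data Illustration

Mao et al. (2024) analyze the National Health and Nutrition Examination Survey with $n=5375$ and $L=130$. We do not reanalyze these data, but their dimensions indicate the size of the design term. Taking $N\le3.3\times10^8$, Proposition 1(a) gives $\mathcal I\le12.1$, so $\mathcal I/L<0.094$ for every design. For a stratified design that oversamples no subject by more than a factor of ten, Proposition 1(b) gives $\mathcal I/L<0.026$.

The six response rates that they display range from $0.23$ to $0.95$. Treating response probabilities in this range as equal gives $\cosh^2\gamma\approx1.6$ and $e^{2\gamma}\approx4.1$. These figures concern the design term only. The rank term has an unspecified constant and need not be negligible at this size.

## 6 Conclusion

An informative design adds $\lambda/L$ to the minimax rate of mixed matrix completion. In the worst case, inclusion probabilities do not reduce this cost, while accurate response probabilities keep its constant at one. These conclusions concern the parameters of the sampled subjects; design weights keep their usual role in estimating population totals. Two constants remain undetermined: the one for non-Gaussian questions with $\gamma>0$, which we locate within a factor of four, and the one for the regime in which the design and rank terms are comparable.

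## Supplementary Materials

Throughout, the $\xi_c$ are independent uniform signs, independent of all other variables. The first lemma is a sequential form of the standard symmetrization and contraction argument (Ledoux and Talagrand, 1991).

**Lemma S1.** *Let $T_c$ be finitely many compact intervals containing $0$. Let $\zeta_c:T_c\to\mathbb R$ be random functions adapted to a filtration, with $\zeta_c(0)=0$, and let $\bar\zeta_c$ be their conditional means given the past. Suppose that, given the past, the Lipschitz constant of $\zeta_c$ is stochastically dominated by $V_c$, where the $V_c\ge0$ are independent and integrable with fixed laws. Then, for every continuous $u$,*
$$\mathbb E\sup_{\mathbf t}\Big\{u(\mathbf t)+\sum_c(\zeta_c-\bar\zeta_c)(t_c)\Big\}\le\mathbb E\sup_{\mathbf t}\Big\{u(\mathbf t)+2\sum_c\xi_cV_ct_c\Big\}.$$

*Proof.* Take the $V_c$ independent of the filtration, and replace the terms one at a time, starting with the last. At term $c$, condition on its past and on the replacements already made, and absorb all other terms into $u$. With a conditionally independent copy $\zeta'$ of $\zeta=\zeta_c$, Jensen's inequality and symmetry give
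$$\mathbb E\sup(u+\zeta-\bar\zeta)\le\mathbb E\sup\{u+\xi(\zeta-\zeta')\}\le\mathbb E\sup(u+2\xi\zeta).$$
If $\zeta$ is $v$-Lipschitz, then
$$\mathbb E_\xi\sup(u+2\xi\zeta)\le\tfrac12\sup_{\mathbf t,\mathbf t'}\{u(\mathbf t)+u(\mathbf t')+2v|t_c-t_c'|\}=\mathbb E_\xi\sup_{\mathbf t}\{u(\mathbf t)+2\xi vt_c\}.$$
The middle expression is nondecreasing in $v$, so $v$ may be replaced by $V_c$. ∎

The next lemma uses the following case of Theorem 2.1 of Le, Levina and Vershynin (2017). Consider a graph on $m$ vertices with independent edges, largest edge probability $x/m$, and adjacency matrix $\mathbf H$. With probability at least $1-m^{-4}$, the following holds for every set of at most $10m/x$ vertices. If deleting the edges incident to the set leaves adjacency matrix $\mathbf H'$ and maximal degree $x'$, then $\|\mathbf H'-\mathbb E\mathbf H\|\le C(\sqrt x+\sqrt{x'})$.

**Lemma S2.** *Let the $n\times L$ matrix $\boldsymbol\Xi$ have entries $\xi_c\Gamma_cR_c/p_c$, where all variables are independent, $\Gamma_c$ has law (5), and $p_c\ge p_{\min}$. Then*
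$$\mathbb E\sup_{\|\mathbf t\|_\infty\le2\beta}\big\{\langle\boldsymbol\Xi,\mathbf t\rangle-C\sqrt{m/p_{\min}}\,\|\mathbf t\|_*\big\}\le Cm/p_{\min}.$$

*Proof.* We first claim that an $n\times L$ matrix $\mathbf M$ with independent Bernoulli$(x/m)$ entries has a decomposition
$$\mathbf M-\mathbb E\mathbf M=\mathbf M_1+\mathbf M_2,\qquad\|\mathbf M_1\|\le C\sqrt x,\qquad\mathbb E\|\mathbf M_2\|_1\le Cm\min(x,1/x). \tag{11}$$
For $x\le1$, take $\mathbf M_1=\mathbf 0$.

For $x>1$, view $\mathbf M$ as a bipartite graph on $m$ vertices, and call a vertex heavy if its degree exceeds $2x$. By Chernoff's bound, each vertex is heavy with probability at most $e^{-x/3}$. Let $\mathcal G$ be the event that there are at most $10m/x$ heavy vertices and that the conclusion of the quoted theorem holds. Markov's inequality and $x\le m$ give $\mathbb P(\mathcal G^c)\le xe^{-x/3}+m^{-4}\le Cx^{-4}$.

On $\mathcal G$, let $\mathbf M_2$ consist of the edges incident to heavy vertices. Off $\mathcal G$, let $\mathbf M_1=\mathbf 0$. The bound on $\|\mathbf M_1\|$ follows. Each degree has second moment at most $2x^2$, and $\|\mathbf M-\mathbb E\mathbf M\|_1$ has second moment at most $C(mx)^2$. By the Cauchy–Schwarz inequality,
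$$\mathbb E\|\mathbf M_2\|_1\le Cmxe^{-x/6}+Cmx\,\mathbb P(\mathcal G^c)^{1/2}\le Cm/x,$$
which proves (11).

Write $p=p_{\min}$. Multiplying $R_c$ by an independent Bernoulli$(p/p_c)$ variable gives $R_c'$ with $\mathbb E(R'_c/p\mid R_c)=R_c/p_c$. By Jensen's inequality, we may therefore assume $p_c\equiv p$. Then
$$p\,\boldsymbol\Xi=\sum_{l\ge1}(\mathbf M_l^+-\mathbf M_l^-),$$
where $\mathbf M_l^\pm$ has entries $1\{\pm\xi_c\Gamma_cR_c\ge l\}$. These are Bernoulli matrices with the common value $x_l=mpe^{1-l}/2$. We have $\sum_l\sqrt{x_l}\le C\sqrt{mp}$ and $\sum_l\min(x_l,1/x_l)\le C$. Summing (11), we can write $\boldsymbol\Xi=\boldsymbol\Xi_1+\boldsymbol\Xi_2$ with $\|\boldsymbol\Xi_1\|\le C\sqrt{m/p}$ and $\mathbb E\|\boldsymbol\Xi_2\|_1\le Cm/p$. Finally, $\langle\boldsymbol\Xi,\mathbf t\rangle\le\|\boldsymbol\Xi_1\|\|\mathbf t\|_*+2\beta\|\boldsymbol\Xi_2\|_1$. ∎

**Lemma S3.** *(a) If $dQ/dP=1+x$, then*
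$$\mathbb E_Q\log(1+x)\le\tfrac12\mathbb E_P(x^2+|x|^3),\qquad\mathbb E_Q\log^2(1+x)\le\mathbb E_Px^2.$$
*(b) Let $y\sim f_j(\cdot\mid u\delta)$ with $u=\pm1$, and put $\omega_j=f_j(y\mid-u\delta)/f_j(y\mid u\delta)-1$. Uniformly in $j$, for small $\delta$,*
$$\mathbb E\omega_j=0,\qquad\mathbb E\omega_j^2=8J_j\{1+O(\delta)\},\qquad\mathbb E\omega_j^4=O(\delta^4).$$

*Proof.* Part (a) follows from $\mathbb E_Px=0$ and the elementary inequalities, valid for $x\ge-1$,
$$(1+x)\log(1+x)\le x+\tfrac12(x^2+|x|^3),\qquad(1+x)\log^2(1+x)\le x^2.$$
For (b), let $G=y-g_j'(u\delta)$. Then $1+\omega_j=\exp\{-2u\delta G-d_j(u\delta,-u\delta)\}$. By Assumption 2, the centered answer has a uniformly bounded exponential moment at every parameter in $[-\beta,\beta]$. Hence $\omega_j=-2u\delta G+O(\delta^2)$ in fourth mean. The third central moment $g_j'''$ is bounded for the same reason. Thus $\mathbb EG^2=g_j''(0)+O(\delta)$ and $J_j=g_j''(0)\delta^2/2+O(\delta^3)$, and the claims follow. ∎
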